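# Tight Regret for Bandit with Changing Corrupted Arms via Decomposition in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Zhang showed that a feedback graph in which all but $C$ arms are strongly observable has regret $O(C^{1/3}T^{2/3})$, with no dependence on the number $N$ of arms. Their potential function is fitted to the graph. We determine how much of this bound survives when the corrupted arms and their number change over time. For every sequence of corruption budgets, a concave program gives the long-horizon mini-max regret against adaptive adversaries, up to universal constants. When each scale of the budget occupies one phase, the regret is an explicit function of the regrets of the phases and of their order. These regrets combine in the $\ell_3$ norm if the budget grows, and in the $\ell_1$ norm if it shrinks. If the adversary is oblivious and uses one graph per phase, and the budgets are at least polylogarithmic, then $\ell_1$ improves to $\ell_{3/2}$. As a consequence, no graph-independent potential avoids the $(\log N)^{1/3}$ overhead of the negative entropy.

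## 1. Introduction

In *bandit with graph feedback* [MS11], a player pulls one of $N$ arms in each of $T$ rounds, pays its loss, and sees the losses of its out-neighbors in a directed graph. Self-loops alone give the multi-armed bandit, and the complete graph gives learning with expert advice. The regret grows as $T^{1/2}$ if every arm is strongly observable, and as $T^{2/3}$ once some arm is only weakly observable [ACDK15]. Following He and Zhang [HZ22], we call such an arm *corrupted*.

The general algorithms of [ACDK15, CHLZ21] use the negative entropy and pay a factor $(\log N)^{1/3}$. He and Zhang removed this factor for graphs with $C$ corrupted arms, proving the bound $9(4C)^{1/3}T^{2/3}$ for large $T$. They cut the graph into parts and give each part its own potential. One of their motivating questions is whether all graphs can be treated in a uniform way.

Their bound has the right order for a fixed graph, but their potential depends on which arms are corrupted and on how many. To see how far the bound extends, we cut the game in time.

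> *If several corrupted graphs are played one after another, how do their regrets combine?*

Suppose that the graph may change in every round, and that at most $c_t$ arms are corrupted in round $t$. Our first result covers all budget sequences. Its formal version is Theorem 6.

**Theorem 1 (informal).** *For every sequence $c_1,\dots,c_T$ with $T$ sufficiently large, the mini-max regret $\mathrm{Reg}^{\rm ad}$ against adaptive adversaries is within a universal constant factor of a concave program with $O(T\log N)$ variables.*

We then obtain explicit formulas. An *ordered schedule* consists of $L$ consecutive phases. Phase $j$ has $T_j$ rounds and budget $C_j$, and the $C_j$ are distinct powers of two in any order. Up to rounding, this includes every monotone budget sequence. Let
$$R_j=C_j^{1/3}T_j^{2/3}$$
be the order of the regret of phase $j$ on its own. A *chain* is a set of phases whose budgets decrease with time. A positive vector $v$ is *feasible* if its sum over every chain is at most $1$. For $r\in\{1,2\}$, define
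$$\Phi_r=\min_{v\text{ feasible}}\Big(\sum_{j=1}^L \frac{R_j^3}{v_j^{\,r}}\Big)^{1/3}.$$
The next two theorems assume that $N\ge 7C_{\max}$, where $C_{\max}=\max_jC_j$, and that the phases are sufficiently long. An adversary is *steady* if it uses one graph per phase.

**Theorem 2.** *For every ordered schedule, $\mathrm{Reg}^{\rm ad}=\Theta(\Phi_2)$. The lower bound holds even for steady adversaries and graphs of out-degree at most two.*

**Theorem 3.** *For every ordered schedule, the mini-max regret $\mathrm{Reg}^{\rm ob}$ against steady oblivious adversaries is $\Omega(\Phi_1)$ and $O(\Phi_1\log^*N)$. If $\min_jC_j\ge(\log_2 2C_{\max})^{14}$, then $\mathrm{Reg}^{\rm ob}=\Theta(\Phi_1)$.*

For monotone schedules, the two quantities are norms of $R=(R_1,\dots,R_L)$.

| Budgets | Oblivious ($\Phi_1$) | Adaptive ($\Phi_2$) |
|---|---|---|
| increasing | $\lVert R\rVert_3$ | $\lVert R\rVert_3$ |
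| decreasing | $\lVert R\rVert_{3/2}$ | $\lVert R\rVert_1$ |

For comparison, restarting the algorithm of [HZ22] in each phase gives $O(\|R\|_1)$ against steady adversaries, and exponential weights gives $O((\log N)^{1/3}\|R\|_{3/2})$. Section 5 draws the following consequences.

- With a constant budget, the bound $O(C^{1/3}T^{2/3})$ holds even if the corrupted arms change in every round.
- With a shrinking budget and an adaptive adversary, no algorithm improves on restarting by more than a constant factor. Playing the same phases in reverse can reduce the regret by a factor $(\log N)^{2/3}$.
- The largest ratio between adaptive and oblivious regret over ordered schedules is $\Theta((\log N)^{1/3})$.
- Every potential that is fixed before the graph loses a factor $(\log N)^{1/3}$ in its guarantee on some *fixed* graph. In this sense the uniform treatment asked about in [HZ22] is impossible.

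**Related Works.** Time-varying weakly observable graphs were studied in [ACDK15]. The closest result to ours is the bound $\tilde O((\sum_td_t)^{1/3}T^{1/3})$ of [LTZZ23] against adaptive adversaries, where $d_t$ is the weak domination number in round $t$. It does not depend on the order of the graphs. Logarithmic factors for strongly observable graphs were studied in [EECC23], and changing sets of available arms in [NM24]. The work of [CHZ23] proved the conjecture of [HZ22] on disjoint unions of fixed graphs. As they do, we charge all exploration to one null instance. Adversaries that withdraw an advantage once it is noticed appear in [MZ21, QW26], and the latter separates the two kinds of adversary for simultaneous static and dynamic regret.

The upper bound in Theorem 1 follows the Bayesian method of [RV16, LS19]. Our explicit algorithms use the adaptive exploration of [HZ22], hybrid potentials [BCL18], arm-dependent guarantees [Lat15] and positively biased losses [LTZZ23]. The oblivious algorithm also draws on subsampling [ZN20], staged elimination [EMM02] and pools of promising experts [PZ23].

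## 2. Preliminaries

Throughout, $N\ge3$ and all hidden constants are universal. "Sufficiently large" and "sufficiently long" refer to thresholds that depend only on $N$. We write $\mathbf e_a$ for a standard basis vector and $z_+=\max\{z,0\}$.

### 2.1. Bandit with Changing Graphs

A directed graph on $[N]$ is *observable* if every arm has an in-neighbor. An arm is *strongly observable* if it has a self-loop or all other arms are its in-neighbors. Otherwise it is *corrupted*.

The player knows the positive integers $c_1,\dots,c_T$. Round $t$ proceeds as follows.

1. The adversary chooses losses $\ell_t\in[0,1]^N$ and an observable graph $G_t$ with at most $c_t$ corrupted arms. It reveals $G_t$.
2. The player pulls an arm $A_t$ and observes $\ell_t(i)$ for every out-neighbor $i$ of $A_t$.

An *adaptive* adversary may use private randomness and $A_1,\dots,A_{t-1}$. An *oblivious* adversary fixes all graphs and losses in advance. The regret against arm $a$ is $\mathbb E\sum_t(\ell_t(A_t)-\ell_t(a))$. The mini-max regret is its infimum over players of the supremum over adversaries and arms. Thus the comparator is outside the expectation for both kinds of adversary. To *probe* an arm is to pull a fixed in-neighbor of it.

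### 2.2. Chains

Feasible vectors have entries at most $1$. If $v$ is feasible, then so is the vector with entries $(v_j+1/L)/2\ge\sqrt{v_j/L}$. Hence
$$\max_jR_j\le\|R\|_3\le\Phi_1\le\Phi_2\le L^{1/3}\Phi_1. \tag{1}$$
We use the weighted form of Dilworth's theorem; see [Sch03, Chapter 14].

**Proposition 4.** *In a finite partial order, a nonnegative vector is a convex combination of indicators of totally ordered subsets (the empty set included) if and only if its sum over every antichain is at most $1$.*

### 2.3. Follow the Regularized Leader

Let $B_\psi(z',z)=\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle$ be the Bregman divergence. For a function of one variable with $\psi''$ positive and non-increasing,
$$B_\psi(z',z)\ge\tfrac12\psi''(z)(z-z')_+^2. \tag{2}$$

**Proposition 5.** *Let $\Psi_t(x)=\sum_i\psi_{t,i}(x(i))$ be continuous on the simplex, with $\Psi_1\le\dots\le\Psi_n$. Suppose that each $\psi_{t,i}''$ is positive and non-increasing, and that $\psi_{t,i}'(0^+)=-\infty$. Given vectors $\tilde\ell_t\ge0$, let $x_t$ minimize $\Psi_t(x)+\sum_{s<t}\langle x,\tilde\ell_s\rangle$ over the simplex. Then*
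$$\sum_{t=1}^n\langle x_t-\mathbf e_a,\tilde\ell_t\rangle\le\Psi_n(\mathbf e_a)-\min\Psi_1+\sum_{t=1}^n\sum_i\frac{\tilde\ell_t(i)^2}{2\psi_{t,i}''(x_t(i))}.$$

*Proof.* Let $J_t$ be the function minimized by $x_t$, so that $J_t(x)\ge\min J_t+B_{\Psi_t}(x,x_t)$. By (2), $\langle x_t-x,\tilde\ell_t\rangle-B_{\Psi_t}(x,x_t)$ is at most the $t$-th inner sum $s_t$ above. Thus $\min(J_t+\langle\cdot,\tilde\ell_t\rangle)\ge\min J_t+\langle x_t,\tilde\ell_t\rangle-s_t$. Since $J_{t+1}\ge J_t+\langle\cdot,\tilde\ell_t\rangle$, these inequalities telescope. ∎

## 3. Regret Decomposition in Time

In this section we treat arbitrary budget sequences. We state the program, prove the upper bound, and then describe the adversary behind all our lower bounds.

### 3.1. The Program

Let $U=\lceil\log_4N\rceil$. The variables $F_t(u)\in[0,1]$, for $0\le t\le T$ and $0\le u\le U$, must be non-decreasing in both $t$ and $u$. For $t,u\ge1$, write
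$$\mu_t(u)=F_{t-1}(u)-F_{t-1}(u-1),\qquad f_t(u)=F_t(u-1)-F_{t-1}(u-1).$$
With further variables $k_t(u)$, define
$$\Gamma=\max\sum_{t=1}^T\sum_{u=1}^U\big(4^{-u}k_t(u)^2f_t(u)\big)^{1/3}\quad\text{s.t.}\quad0\le k_t(u)\le4^u\mu_t(u),\quad\sum_uk_t(u)\le c_t .$$
The objective is concave and the constraints are linear.

To read the program, think of the player's posterior on the comparator. A mass $\mu_t(u)$ lies on arms of probability about $4^{-u}$, and $k_t(u)$ of these arms are corrupted. The information released in round $t$ moves a mass $f_t(u)$ to heavier arms. In expectation a posterior can only become more concentrated, which is why the order of the budgets matters.

**Theorem 6.** *For every budget sequence,*
$$\Omega(\Gamma)-O(N)\le\mathrm{Reg}^{\rm ad}\le O\big(\Gamma+\sqrt{NT\log N}\big).$$
*In particular, $\mathrm{Reg}^{\rm ad}=\Theta(\Gamma)$ for sufficiently large $T$.*

For the last claim, take $k_t(1)=1$, $F_t(0)=t/(2T)$ and $F_t(u)=1$ for $u\ge1$. This shows that $\Gamma\ge T^{2/3}/2$.

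### 3.2. The Upper Bound

We may assume that losses are binary, since the player can replace each observed loss by a Bernoulli variable with that mean. The game is then finite. By the minimax theorem, it suffices to bound the regret under any known prior on pairs consisting of a comparator $a$ and a deterministic adaptive adversary.

Let $\mathbb E_t$ condition on the player's history after $G_t$ is revealed. Let $p_t$ be the posterior of $a$ at that moment, and let $p_{T+1}$ be the final posterior. Put
$$\delta_{t,i}=\Big(\mathbb E_t\big[(p_t(i)-\mathbf 1[a=i])\,\ell_t(i)\big]\Big)_+\le p_t(i).$$
Call an arm *hard* if it is corrupted or has $p_t(i)>1/2$. There are at most $2c_t$ hard arms. The player probes each hard arm $i$ with probability $\delta_{t,i}/2$, and otherwise samples from $p_t$. Sampling from $p_t$ has conditional regret at most $\sum_i\delta_{t,i}$, so the round costs at most $2\sum_i\delta_{t,i}$.

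Given the history, $A_t$ is independent of $(a,\ell_t)$. Given also that $A_t$ observes $i$, we may therefore replace $\mathbf 1[a=i]$ by $p_{t+1}(i)$ in the definition of $\delta_{t,i}$. So the conditional mean of $(p_t(i)-p_{t+1}(i))_+$ is at least $\delta_{t,i}$. Let $P_t(i)$ be the probability of observing $i$. Since $p_t$ is a martingale, (2) gives
$$\mathbb E_t\big[\psi(p_{t+1}(i))-\psi(p_t(i))\big]\ge\tfrac12P_t(i)\,\psi''(p_t(i))\,\delta_{t,i}^2. \tag{3}$$
Arms with $p_t(i)=0$ contribute nothing and are ignored.

*Arms that are not hard.* These have $P_t(i)\ge p_t(i)/2$. By (3) with $\psi(z)=z\log z$, the expected sum of their $\delta_{t,i}^2$ over all rounds is at most $4\log N$. By Cauchy–Schwarz, they contribute $O(\sqrt{NT\log N})$.

*Hard arms.* Let $\varphi_u(z)=z-4^{-u}\log(1+4^uz)\in[0,z]$. Define
$$F_t(u)=\tfrac12\,\mathbb E\sum_i\varphi_u(p_{t+1}(i))\quad(u<U),\qquad F_t(U)=1.$$
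This is non-decreasing in $t$ by Jensen's inequality. It is non-decreasing in $u$ because $\varphi_u'(z)=z/(z+4^{-u})$.

The *level* of a hard arm is the least $u\in\{1,\dots,U-1\}$ with $p_t(i)\ge4^{-u}$, or $U$ if there is none. Let $12k_t(u)$ be the expected number of hard arms of level $u$. For $z\ge4^{-u}$,
$$\varphi_u(z)-\varphi_{u-1}(z)\ge4^{-u}\big(4\log\tfrac54-\log2\big)\ge4^{-u}/6.$$
Hence $k_t(u)\le4^u\mu_t(u)$ for $u<U$. This also holds for $u=U$, since $\mu_t(U)\ge1/2$ and $4^U\ge N$. So $(F,k)$ satisfies the constraints.

An arm of level $u$ has $p_t(i)\le4^{1-u}$, and so $\varphi_{u-1}''(p_t(i))\ge4^u/16$. It also has $P_t(i)\ge\delta_{t,i}/2$. By (3), $\mathbb E\sum_{\text{level }u}\delta_{t,i}^3\le128\cdot4^{-u}f_t(u)$. Hölder's inequality now gives
$$\mathbb E\sum_{\text{level }u}\delta_{t,i}\le(12k_t(u))^{2/3}\big(128\cdot4^{-u}f_t(u)\big)^{1/3}.$$
The sum over $t$ and $u$ is $O(\Gamma)$. ∎

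### 3.3. The Adversary

A *plan* consists of at most $(N-1)/2$ *candidates*, with priors $p_i>0$ of sum at most $1$. Each candidate has a chronological sequence of disjoint time intervals, called *legs*. We require the following.

- Each leg has a *weight* $w\le1/2$ and a *bias* $d\in[0,1/6]$. The first weight of candidate $i$ is at least $p_i$, and each later weight is at least four times the previous one. For $t$ in a leg of $i$, we write these as $w_t(i)$ and $d_t(i)$.
- Each candidate has *calling probabilities* $h_t(i)\in[0,1]$, which vanish outside its legs. In every round, the *load* $\sum_ip_ih_t(i)/w_t(i)$ is at most $c_t/4$.

The *gain* of $i$ on a set $E$ of rounds is $g_i(E)=\sum_{t\in E}d_t(i)h_t(i)$. The *value* of the plan is $V=\sum_ip_ig_i([T])$.

**Lemma 7.** *Fix a plan and a player.*

*(a) If $g_i(E)\,d^2w\le1/1152$ for every leg $E$ of every candidate $i$, then some adaptive adversary forces regret at least $3V/8$.*

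*(b) If $g_i([T])\,d^2w\le1/1152$ for every leg of every candidate $i$, then some oblivious adversary does so.*

*The graphs have out-degree at most two. If all legs are phases and $h_t(i)=1$ on them, then the adversary is steady.*

The adversary hides one good arm among the candidates and discards some of the others between legs. In case (a), it keeps each of the others with probability proportional to the evidence that the player has collected in its favor. Survival then cancels this evidence exactly, and the player must pay for exploration again in the next leg. The proof is in Appendix A.

### 3.4. The Lower Bound

Let $(F,k)$ attain $\Gamma$, and put $h_t(u)=4^{-u}k_t(u)/\mu_t(u)\in[0,1]$, with $0/0=0$. A point $\xi\in(0,1]$ is *at level $u$* in round $t$ if $F_{t-1}(u-1)<\xi\le F_{t-1}(u)$. It spends an interval of rounds at each level, and visits the levels in decreasing order. Let $X_u(\xi)$ be the sum of $h_t(u)$ over its rounds at level $u$.

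**Lemma 8.** *For every $u$,*
$$\sum_t\big(h_t(u)\mu_t(u)\big)^{2/3}f_t(u)^{1/3}\le8\int_0^1X_u(\xi)^{2/3}\,d\xi+17.$$

*Proof.* Drop $u$ from the notation, and let $(a_t,b_t]$ be the set of points at this level in round $t$. We group rounds into periods. A period starts at the next round with $\mu_t>0$. Let $a$, $b$ and $m=b-a$ be the values in that round. The period continues as long as $a_t\le a+m/4$ and $b_t\le b+m$. Throughout the period, $\mu_t\le2m$ and the interval $J=(a+m/4,a+m/2]$ stays at this level.

If $\xi\in J$, then $(\xi-a)/(b-\xi)\in(1/3,1]$. In any later period whose interval $J$ contains $\xi$, this ratio is less than half as large. So each $\xi$ lies in at most two of the intervals $J$. In particular, the values $m$ sum to at most $8$.

The last round of a period contributes at most $2m+f_t$ to the left side. These rounds contribute at most $17$ in total. Let $H$ be the sum of $h_t$ over a period. By Hölder's inequality, its other rounds contribute at most
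$$(2mH)^{2/3}(m/4)^{1/3}=mH^{2/3}\le4\int_JX(\xi)^{2/3}\,d\xi .$$
Summing over the periods proves the lemma. ∎

Take $M=\lfloor(N-1)/2\rfloor$ candidates, each of prior $p=4^{-U}/16$. Then $Mp=\Theta(1)$ and $Mp\le1/32$. For a shift $\zeta\in[0,1)$, candidate $i$ follows the point $\xi_i=(i-\zeta)/M$. Its rounds at level $u$ form a leg of weight $w=4^{-u}$, with calling probabilities $h_t(u)$. At most $M\mu_t(u)+1$ candidates are at level $u$, so the load is at most
$$Mp\sum_uk_t(u)+p\sum_u4^u\le\frac{c_t}{32}+\frac1{12}\le\frac{c_t}4.$$

Write $X=X_u(\xi_i)$. Give the leg bias $\frac1{14}(wX)^{-1/3}$ if $wX\ge1$, and bias $0$ otherwise. The condition of Lemma 7(a) holds, and the gain of the leg is at least $\frac1{14}(w^{-1/3}X^{2/3}-1/w)$. Averaging over $\zeta$, we find a plan of value at least
$$\frac{Mp}{14}\sum_u4^{u/3}\int_0^1X_u(\xi)^{2/3}\,d\xi-O(N).$$
Since $\Gamma=\sum_{t,u}4^{u/3}(h_t(u)\mu_t(u))^{2/3}f_t(u)^{1/3}$, Lemma 8 shows that this value is $\Omega(\Gamma)-O(N)$. Lemma 7 completes the proof of Theorem 6. ∎

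## 4. Realization for Ordered Schedules

We now prove Theorems 2 and 3, with explicit plans and explicit algorithms.

### 4.1. Lower Bounds

Fix $r\in\{1,2\}$. Let $\mathcal P$ be the convex hull of the indicators of chains, and let $x^*$ attain
$$D=\max_{x\in\mathcal P}\sum_jR_j^{3/(r+1)}x_j^{r/(r+1)}.$$
All $x_j^*$ are positive, because the derivative at zero is infinite. Put $y_j=(R_j^3/x_j^*)^{1/(r+1)}$. By first-order optimality,
$$\sum_{j\in H}y_j\le\sum_jy_jx_j^*=D\quad\text{for every chain }H. \tag{4}$$
So $y/D$ is feasible, and substituting it gives $\Phi_r^3\le D^{r+1}$.

Let $x_j=(x_j^*+1/L)/2$, so that $x\in\mathcal P$, and let $w_j=x_j/(2C_j)$. We want phase $j$ to be a leg of weight $w_j$. These weights need not increase along chains, so we use a stricter order. Write $j\prec k$ if
$$j<k,\qquad C_j>C_k\qquad\text{and}\qquad w_k\ge4w_j.$$

**Lemma 9.** *The vector $x/8$ is a convex combination of indicators of sets that are totally ordered by $\prec$.*

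*Proof.* Let $A$ be an antichain of $\prec$. Call $j\in A$ a *record* if its budget exceeds all earlier budgets in $A$. A chain contains at most one record, so the records have total $x$-value at most $1$.

Assign every other $k\in A$ to the latest earlier record $j$. Then $C_k<C_j$ and $j\not\prec k$, so $x_k<4x_jC_k/C_j$. The budgets are distinct powers of two, so the phases assigned to $j$ have total value at most $4x_j$. Hence $\sum_{k\in A}x_k\le5$, and Proposition 4 applies. ∎

By Carathéodory's theorem, $L+1$ sets suffice in Lemma 9. For each nonempty set, with coefficient $\pi$ and first phase $j$, create $\lceil\pi/w_j\rceil$ candidates that share the prior $\pi$ equally. Their legs are the phases of the set, with calling probability $1$. The number of candidates is at most
$$L+1+\sum_j\frac{x_j}{8w_j}\le3C_{\max}\le\frac{N-1}2.$$
The load in phase $j$ is $x_j/(8w_j)=C_j/4$. If phase $j$ has bias $d_j$, the value of the plan is $\frac18\sum_jx_jd_jT_j$.

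*Adaptive adversaries.* Take $r=2$ and $d_j=\frac1{14}(w_jT_j)^{-1/3}$. Then $(d_jT_j)d_j^2w_j=14^{-3}$, so Lemma 7(a) applies. The value is $\Omega(\sum_jR_jx_j^{2/3})=\Omega(D)=\Omega(\Phi_2)$.

*Oblivious adversaries.* Take $r=1$ and $d_j=\frac1{14}D^{-1/3}w_j^{-1/2}$. Since $w_j\ge x_j^*/(4C_j)$, we have $d_jT_j\le D^{-1/3}y_j/7$. The legs of a candidate form a chain, so (4) gives $g_i([T])\le D^{2/3}/7$. Hence $g_i([T])d_j^2w_j\le1/1372$, and Lemma 7(b) applies. The value is $\Omega(D^{-1/3}\sum_jR_j^{3/2}x_j^{1/2})=\Omega(D^{2/3})=\Omega(\Phi_1)$.

In both cases $d_j\le1/6$ for sufficiently long phases, because $w_j\ge1/(4LC_j)$ and $\Phi_1\ge T_j^{2/3}$. This proves both lower bounds. ∎

### 4.2. The Algorithm for Adaptive Adversaries

The basic tool gives each arm $i$ its own regret *allowance* $\rho_i$. An arm uses its allowance only to the extent that it is corrupted.

**Lemma 10.** *Let $n$ be sufficiently large, and let $\rho_1,\dots,\rho_N,W>0$ be given. Consider a game of at most $n$ rounds. Before each round, the player receives a set $S_t$ that contains the corrupted arms and satisfies $\sum_{i\in S_t}\rho_i^{-2}\le W$. Let $e(a)=|\{t:a\in S_t\}|/n$. There is an algorithm whose regret against every adaptive adversary and every arm $a$ is at most*
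$$7\rho_a\,\mathbb E\sqrt{e(a)}+16n^2W+O(n^{2/3}).$$

The algorithm uses a shifted log-barrier for each arm. It is given in Appendix B.

To exploit the order of the phases, we give smaller allowances to arms that were already corrupted under a smaller budget. Assume that $|S_t|\le C_j$ in phase $j$. Let $e_j(i)$ be the fraction of that phase in which $i\in S_t$, and define
$$m_j(i)=\min_{k\le j}\frac{C_k}{e_k(i)^2},\qquad\theta_j(i)=\min\Big\{1,\Big(\frac{m_{j-1}(i)}{C_j}\Big)^{1/4}\Big\}.$$
Here $m_0(i)=\infty$ and $1/0=\infty$. The number $\theta_j(i)\in[C_j^{-1/4},1]$ is known when phase $j$ starts.

**Lemma 11.** *(a) If $|S|\le C_j$, then $\sum_{i\in S}\theta_j(i)^{-2}\le18C_j$.*

*(b) If $v$ is feasible, then $\sum_jv_j\theta_j(i)\sqrt{e_j(i)}\le13$ for every arm $i$.*

*Proof.* (a) If $m_{j-1}(i)\le m$, then $e_k(i)\ge\sqrt{C_k/m}$ for some phase $k$ with $C_k\le m$. Since $\sum_ie_k(i)\le C_k$, there are at most $\sum_{k:C_k\le m}\sqrt{C_km}\le3.42m$ such arms. Group the arms by the integer $d\ge0$ for which $m_{j-1}(i)/C_j\in(2^{-d-1},2^{-d}]$. The remaining arms have $\theta_j(i)=1$. The sum is therefore at most
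$$C_j+\sum_{d\ge0}3.42\cdot2^{-d}C_j\cdot2^{(d+1)/2}\le18C_j.$$

(b) Consider a phase with $e_j(i)>0$, and let $d=\lfloor\log_2m_j(i)\rfloor-\log_2C_j$. If $d\ge0$, then $\sqrt{e_j(i)}\le(C_j/m_j(i))^{1/4}\le2^{-d/4}$. If $d<0$, then $m_j(i)=m_{j-1}(i)$ and $\theta_j(i)\le2^{(d+1)/4}$.

The numbers $m_j(i)$ never increase with $j$, and the budgets are distinct. So the phases with a given $d$ form a chain. The sum is at most $2/(1-2^{-1/4})\le13$. ∎

*Proof of the upper bound in Theorem 2.* Let $v$ attain $\Phi_2$, and let $S_t$ be the corrupted set. In phase $j$, run a fresh copy of Lemma 10 with $n=T_j$, $\rho_i=\Phi_2v_j\theta_j(i)$ and $W=18C_j/(\Phi_2v_j)^2$. Apply the lemma conditionally on the earlier phases, and then use Lemma 11(b). The total regret is at most
$$91\Phi_2+288\sum_j\frac{R_j^3}{\Phi_2^2v_j^2}+O\Big(\sum_jR_jC_j^{-1/3}\Big).$$
The middle sum equals $\Phi_2$. The last sum is $O(\max_jR_j)$, because the budgets are distinct powers of two. Now use (1). ∎

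### 4.3. The Algorithm for Oblivious Adversaries

An oblivious adversary cannot choose to keep corrupting the arms that looked good by chance. We exploit this with a sequence of tests, whose false positives are rare in every fixed set of arms.

Let $K=\log_2(2C_{\max})\ge L$, and assume for now that all $C_j\ge K^{14}$. We may assume that $K\ge2$, since $\Phi_1=\Phi_2$ when $L=1$. Write $\Phi=\Phi_1$. Averaging as in Section 2.2, choose a feasible $v$ with $v_j\ge1/(2L)$ and $\sum_jR_j^3/v_j\le2\Phi^3$.

Pad the corrupted set of phase $j$ deterministically to a set $S_j$ of size exactly $C_j$, and compute $\theta_j$ from these sets. Cut phase $j$ into $K$ *blocks* of length at most $n_j=\lceil T_j/K\rceil$. Put
$$\varepsilon_j=R_j/K^2,\qquad s^*=\lceil\tfrac53\log_2K\rceil.$$
Each arm has a *stage* in $\{0,\dots,s^*\}$ and a *score*, both initially zero. Let $Y_b(i)$ be the total loss of arm $i$ in block $b$. A block $b$ of phase $j$ is played as follows.

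- **Sampling.** Draw a uniform subset $Q_b\subseteq S_j$ of size $\lceil C_j/K^5\rceil$.
- **Probing.** Each $i\in Q_b$ gets a *reference probe* of rate $4Kn_j/\varepsilon_j^2$. Each $i\in S_j$ of stage $s<s^*$ gets a *test probe* of rate $104\cdot4^sT_j/(\Phi^2v_j\theta_j(i))$. Every round is independently assigned to at most one probe, with these rates as probabilities. Dividing the total loss of $i$ seen by a probe by its rate gives an unbiased estimate of $Y_b(i)$. We write $\tilde Y_b(i)$ for a reference estimate and $\hat Y_b(i)$ for a test estimate.
- **Playing.** On the other rounds, run a fresh copy of Lemma 10 with $n=n_j$, $S_t=S_j$ and $W=\sum_{i\in S_j}\rho_i^{-2}$. Arms in $Q_b$ and arms of stage $s^*$ have allowance $\varepsilon_j$. All other arms have allowance $\Phi/\sqrt K$.
- **Updating.** Let $\tau_b=\min_{i\in Q_b}\tilde Y_b(i)-\varepsilon_j$. Add $\tau_b-\hat Y_b(i)$ to the score of each tested arm $i$. If an arm of stage $s$ now has score above $2^{-s}\Phi$, promote it to stage $s+1$ and reset its score to zero.

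The rates sum to at most $\mathrm{poly}(N)\,T_j^{-1/3}$, so the algorithm is well defined for sufficiently long phases. We prove the next lemma in Appendix C.

**Lemma 12.** *Against a steady oblivious adversary, this algorithm has regret $O(\Phi_1)$.*

*Proof of the upper bounds in Theorem 3.* Lemma 12 gives the bound for large budgets. In general, repeatedly take the largest remaining budget $C$, and remove as one group all phases with budget at least $(\log_22C)^{14}$. After $O(\log^*N)$ steps, only budgets below an absolute constant remain. These form $O(1)$ phases, which Theorem 2 handles one at a time.

Run a separate copy of the algorithm on each group. Feasible vectors restrict to feasible vectors, so each copy has regret $O(\Phi_1)$. ∎

## 5. Applications

### 5.1. Growing and Shrinking Corruption

If the budgets increase, every nonempty chain is a single phase, and $\Phi_1=\Phi_2=\|R\|_3$. If they decrease, feasibility means $\sum_jv_j\le1$. Hölder's inequality then gives $\Phi_1=\|R\|_{3/2}$ and $\Phi_2=\|R\|_1$.

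**Corollary 13.** *Let $c_1,\dots,c_T\le N/14$ be monotone, with $T$ sufficiently large. Let $T_j$ be the number of rounds with $2^j\le c_t<2^{j+1}$, and let $R_j=2^{j/3}T_j^{2/3}$. Then $\mathrm{Reg}^{\rm ad}=\Theta(\|R\|_3)$ if the sequence is non-decreasing, and $\mathrm{Reg}^{\rm ad}=\Theta(\|R\|_1)$ if it is non-increasing. In particular, a constant budget $C$ gives $\Theta(C^{1/3}T^{2/3})$.*

*Proof.* Apply Theorem 2 with budgets $2^j$ for the lower bound and $2^{j+1}$ for the upper bound. Omitting the phases that are too short changes each side by an amount that depends only on $N$. ∎

For an extreme example, take as budgets all powers of two between $(\log_2N)^{14}$ and $N/7$, so that $L=\Theta(\log N)$ for large $N$. Choose $T_j=\lceil R_0^{3/2}/\sqrt{C_j}\rceil$ for a large number $R_0$. Every phase alone has regret $\Theta(R_0)$. The whole game has regret

- $\Theta(R_0\log^{1/3}N)$ in increasing order, against either adversary;
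- $\Theta(R_0\log^{2/3}N)$ in decreasing order, against a steady oblivious adversary;
- $\Theta(R_0\log N)$ in decreasing order, against a steady adaptive adversary.

By (1), no ordered schedule separates the two adversaries by a larger order.

### 5.2. Uniform Potential Functions

We return to fixed graphs. Let $\Psi$ be continuous and convex on the simplex and differentiable in its interior. Suppose that it has an interior minimizer and that $\max\Psi-\min\Psi\le1$.

Say that $\Psi$ has *overhead $\beta$* if the following holds for every $C\ge1$, every observable graph with at most $C$ corrupted arms, and all small enough $\eta>0$. For each interior point $x$, there is a distribution for the action $A$, and a rule that turns the observation into an interior point $x^+$, such that
$$\mathbb E\Big[\ell(A)-\ell(a)+\frac{B_\Psi(\mathbf e_a,x^+)-B_\Psi(\mathbf e_a,x)}\eta\Big]\le\sqrt{\beta^3\eta C}\qquad\text{for all }\ell\text{ and }a. \tag{5}$$
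This is the one-round inequality used in mirror descent analyses. Summing it and tuning $\eta$ gives regret $2\beta C^{1/3}T^{2/3}$. The exploration, estimator, update and learning rate may all depend on the graph, and $\Psi$ need not be separable.

**Corollary 14.** *The smallest possible overhead is $\Theta((\log N)^{1/3})$.*

*Proof.* Inequality (5) still telescopes when the graph changes adaptively. With $1/\eta=\beta\|R\|_{3/2}$, it gives $\mathrm{Reg}^{\rm ad}\le2\beta\|R\|_{3/2}$. Take all powers of two up to $N/7$ in decreasing order, with large and nearly equal $R_j$. Theorem 2 forces $\beta=\Omega(L^{1/3})=\Omega((\log N)^{1/3})$.

Conversely, take the negative entropy divided by $\log N$, with importance-weighted updates as in [ACDK15]. With probability $\gamma$, probe a uniform corrupted arm, if there is one. With probability $\gamma$, pull a uniform arm. Otherwise sample from $x$. The left side of (5) is at most $2\gamma+\frac12\eta\log N\,((C+2)/\gamma+2N)$. Take $\gamma=\sqrt{\eta C\log N}$. ∎

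Any one-round inequality of this kind also bounds the adaptive regret, even if the potential varies with time. So no such inequality can give the oblivious rate in the decreasing example above.

## 6. Conclusions and Future Work

The logarithm-free bound of He and Zhang survives arbitrary movement of the corrupted arms. When their number changes, the regret depends on the order of the changes and on the kind of adversary. Theorem 6 determines the adaptive regret for every budget sequence known in advance.

The oblivious results are less complete. They concern steady adversaries on ordered schedules, and they leave a factor $\log^*N$ when some budgets are very small. It would be interesting to remove these restrictions. The upper bound in Theorem 6 is not constructive, and we leave open an efficient algorithm for arbitrary budget sequences.

## References

- [ACDK15] N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: beyond bandits. COLT 2015.
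- [BCL18] S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT 2018.
- [CHLZ21] H. Chen, Z. Huang, S. Li, C. Zhang. Understanding bandits with graph feedback. NeurIPS 2021.
- [CHZ23] H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264.
- [EECC23] K. Eldowa, E. Esposito, T. Cesari, N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. NeurIPS 2023.
- [EMM02] E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT 2002.
- [HZ22] Y. He, C. Zhang. Improved algorithms for bandit with graph feedback via regret decomposition. arXiv:2205.15076.
- [Lat15] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS 2015.
- [LS19] T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT 2019.
- [LTZZ23] H. Luo, H. Tong, M. Zhang, Y. Zhang. Improved high-probability regret for adversarial bandits with time-varying feedback graphs. ALT 2023.
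- [MS11] S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. NeurIPS 2011.
- [MZ21] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS 2021.
- [NM24] Q. Nguyen, N. Mehta. Near-optimal per-action regret bounds for sleeping bandits. arXiv:2403.01315.
- [PZ23] B. Peng, F. Zhang. Online prediction in sub-linear space. SODA 2023.
- [QW26] J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.
- [RV16] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR 2016.
- [Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- [ZN20] Y. Zhu, R. Nowak. On regret with multiple best arms. NeurIPS 2020.

## Appendix A. Proof of Lemma 7

Besides the candidates, we use a safe arm $o$ and an observer $i'$ for each candidate $i$. Every arm has a self-loop, and the only other edges are $(i',i)$. A candidate is corrupted by deleting its loop.

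An *epoch* of a candidate is a single leg in case (a), and the union of all its legs in case (b). We define an environment $\mathbb P_0$ with no target and, for each candidate $i$, an environment $\mathbb P_i$ with target $i$.

- **Evidence.** Candidate $i$ has a number $\Lambda_i$, which is set to $1$ at the start of each epoch. It is *live* in a round if it is corrupted and $1/2<\Lambda_i<2$. When $i$ is live and $i'$ is pulled, multiply $\Lambda_i$ by the likelihood ratio of $\mathrm{Ber}(\frac12-d)$ to $\mathrm{Ber}(\frac12+d)$ at the observed loss, where $d=d_t(i)$. Since $d\le1/6$, we always have $1/4<\Lambda_i<4$.
- **Selection.** The target is selected for all its legs. Any other candidate $i$ is selected for its first leg with probability $p_i/w$, where $w$ is the weight of that leg. It can be selected for a later leg, of weight $w$, only if it was selected for the previous leg, of weight $w'$. The probability is then $w'\Lambda_i/w$ in case (a) and $w'/w$ in case (b). Here $\Lambda_i$ is the value at the end of the previous leg. These probabilities are at most $1$, and all selections use independent coins.
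- **Calls.** In round $t$, each candidate selected for its current leg is called independently with probability $h_t(i)$. If at most $c_t$ candidates are called, they are all corrupted. Otherwise none is.
- **Losses.** The *biased* arms are the live ones in case (a), and all corrupted ones in case (b). A biased arm has an independent loss $\mathrm{Ber}(\frac12-d_t(i))$ if it is the target, and $\mathrm{Ber}(\frac12+d_t(i))$ otherwise. The remaining candidates and $o$ have loss $1/2$. All other arms have loss $1$.

In case (b), graphs and losses do not depend on the player, so each environment is a mixture of oblivious adversaries. The claims about degrees and steadiness are immediate.

**Step 1: change of measure.** Let the history include all actions, observations, selections and calls. The laws $\mathbb P_i$ and $\mathbb P_0$ differ only in the selections of $i$ and in its observed biased losses. Suppose that $i$ is live in round $t$. The reciprocals of its selection probabilities telescope, and in case (a) they also cancel the evidence from earlier legs. In case (b), $i$ was live in all its earlier biased rounds, so $\Lambda_i$ contains all the evidence. In both cases the likelihood ratio of the history is $w_t(i)\Lambda_i/p_i$. Therefore, for every arm $b$,
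$$p_i\,\mathbb P_i(i\text{ live at }t,\ A_t=b)\le2w_t(i)\,\mathbb P_0(i\text{ live at }t,\ A_t=b). \tag{6}$$

**Step 2: the budget is usually respected.** Fix a candidate $k\ne i$. Under $\mathbb P_i$, the process $\Lambda_k$ is a martingale started at $1$ in each epoch. By induction on its legs, $k$ is selected for a leg of weight $w$ with probability exactly $p_k/w$. By the load condition and Markov's inequality, with probability at least $3/4$ fewer than $c_t$ candidates other than $i$ are called in round $t$.

For an epoch $E$ of $i$, let $Z_E$ be the event that $\Lambda_i$ leaves $(1/2,2)$ during $E$. The call of $i$ is independent of the past and of the other calls. Hence, for $t\in E$,
$$\mathbb P_i(i\text{ live at }t)\ge h_t(i)\big(\tfrac34-\mathbb P_i(Z_E)\big). \tag{7}$$

**Step 3: evidence requires probes.** Under $\mathbb P_i$, the process $1/\Lambda_i$ is a martingale during $E$. When $i$ is live and $i'$ is pulled, its increment has conditional variance at most $4\cdot16d^2/(1-4d^2)\le72d^2$. Otherwise it does not move. On $Z_E$, it ends at distance at least $1/2$ from $1$. Chebyshev's inequality and (6) give
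$$p_i\,\mathbb P_i(Z_E)\le576\sum_{t\in E}d_t(i)^2w_t(i)\,\mathbb P_0(A_t=i').$$
Multiply by $g_i(E)$ and use the hypothesis of the lemma. Together with (7), this yields
$$p_i\sum_{t\in E}d_t(i)\,\mathbb P_i(i\text{ live at }t)\ge\tfrac34p_ig_i(E)-\tfrac12\sum_{t\in E}\mathbb P_0(A_t=i'). \tag{8}$$

**Step 4: summing the regrets.** Let $r_0$ be the regret against $o$ under $\mathbb P_0$, and let $r_i$ be the regret against $i$ under $\mathbb P_i$. In each environment, this comparator has the smallest conditional mean loss in every round. Thus
$$r_0\ge\sum_{t,i}\Big(\tfrac12\mathbb P_0(A_t=i')+d_t(i)\,\mathbb P_0(i\text{ live at }t,\ A_t=i)\Big),$$
$$r_i\ge\sum_td_t(i)\Big(\mathbb P_i(i\text{ live at }t)-\mathbb P_i(i\text{ live at }t,\ A_t=i)\Big).$$
Now use (8), and use (6) with $b=i$ and $2w_t(i)\le1$. We obtain $r_0+\sum_ip_ir_i\ge3V/4$. The coefficients on the left sum to at most $2$, so some environment has regret at least $3V/8$. ∎

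## Appendix B. Proof of Lemma 10

If $nW>1/16$, the claimed bound exceeds $n$. Otherwise, replace each $\rho_i$ by $\min\{\rho_i,n^{5/6}\}$. This raises $W$ by at most $Nn^{-5/3}$, so now $nW\le1/8$, and $n^2W$ has grown by $O(n^{2/3})$.

Let $\kappa_{t,i}=|\{s\le t:i\in S_s\}|$, and put
$$q_i=\frac n{\rho_i^2},\qquad\alpha_{t,i}=\min\Big\{\frac18,\frac{\rho_i}{\sqrt{n\kappa_{t,i}}}\Big\}.$$
Define $b_{t,i}$ by $b_{t,i}(0)=b_{t,i}'(0)=0$ and $b_{t,i}''(z)=(q_i+\alpha_{t,i}z)^{-2}$. It is nonnegative and non-decreasing in $t$. Moreover,
$$b_{t,a}(1)\le\frac1{q_a\alpha_{t,a}}\le\rho_a\sqrt{e(a)}+8n^{2/3}.$$
Let $x_t$ be the iterate of Proposition 5 for
$$\psi_{t,i}(z)=\sqrt n\,z\log z+\tfrac12n^{2/3}z^2+b_{t,i}(z).$$

In round $t$, probe each $i\in S_t$ with probability $\gamma_{t,i}=q_i+\alpha_{t,i}x_t(i)$, and pull a uniform arm with probability $n^{-1/3}$. With the remaining probability, which is at least $1/2$, sample from $x_t$. Let $P_t(i)$ be the probability of observing $i$. Update with
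$$\tilde\ell_t(i)=\frac{\ell_t(i)\mathbf 1[i\text{ is observed}]}{P_t(i)}+3\alpha_{t,i}\mathbf 1[i\in S_t].$$

The conditional mean of $\tilde\ell_t(i)^2$ is at most $4/P_t(i)$. So the term of arm $i$ in Proposition 5 has conditional mean at most $2/(P_t(i)\psi_{t,i}''(x_t(i)))$. There are three cases.

- If $i\in S_t$, then $P_t(i)\ge\gamma_{t,i}$ and $\psi''_{t,i}(x_t(i))\ge\gamma_{t,i}^{-2}$. The term is at most $2\gamma_{t,i}$.
- If $i\notin S_t$ has a self-loop or satisfies $x_t(i)\le1/2$, then $P_t(i)\ge x_t(i)/2$. The term is at most $4/\sqrt n$.
- At most one arm remains. All other arms observe it, so $P_t(i)\ge n^{-1/3}/2$. The term is at most $4n^{-1/3}$.

Exploration costs at most $\sum_{i\in S_t}\gamma_{t,i}+n^{-1/3}$ per round. We add this cost and remove the bias in $\tilde\ell_t$. Since $\min\Psi_1\ge-\sqrt n\log N$, the regret is at most
$$\mathbb E\Big[\rho_a\sqrt{e(a)}+3\sum_{t:a\in S_t}\alpha_{t,a}+3\sum_t\sum_{i\in S_t}\big(\gamma_{t,i}-\alpha_{t,i}x_t(i)\big)\Big]+O(n^{2/3}).$$
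The first sum is at most $2\rho_a\sqrt{e(a)}$. The double sum equals $\sum_t\sum_{i\in S_t}q_i\le n^2W$. ∎

## Appendix C. Proof of Lemma 12

Fix the adversary. The sets $S_j$, the numbers $\theta_j(i)$ and the losses $Y_b(i)$ are now deterministic. There are at most $K^2$ blocks. We repeatedly use
$$R_j\le\Phi,\qquad\sum_b\varepsilon_j\le\Phi,\qquad\frac{n_j^2}{\varepsilon_j^2}\le\frac{4K^2R_j}{C_j}, \tag{9}$$
where $j$ always denotes the phase of block $b$.

**Step 1: the reference value.** Condition on $Q_b$, and put $Y_b^{\min}=\min_{i\in Q_b}Y_b(i)$. Let $q=4Kn_j/\varepsilon_j^2$ be the reference rate and let $\lambda=2K/\varepsilon_j$. For long phases, $\lambda\le q$. Applying $e^z\le1+z+z^2$ for $|z|\le1$ in each round gives
$$\mathbb E\exp\big(\pm\lambda(\tilde Y_b(i)-Y_b(i))\big)\le\exp(\lambda^2n_j/q)=e^K.$$
By Markov's inequality for the best arm of $Q_b$,
$$\mathbb P(\tau_b>Y_b^{\min})\le e^{-K}\le1/C_j.$$
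By Jensen's inequality applied to the largest underestimate,
$$\mathbb E(Y_b^{\min}-\tau_b)_+\le\varepsilon_j+\lambda^{-1}\log(1+C_je^K)\le2\varepsilon_j. \tag{10}$$

Call an arm $i$ *exceptional* if $i\in S_j$ and $Y_b(i)<\tau_b$ for some block $b$. In one block, the expected number of arms of $S_j$ that strictly beat the entire sample is at most $C_j/|Q_b|\le K^5$. So the expected number of exceptional arms is at most $K^2(K^5+1)\le2K^7$.

**Step 2: the tests.** For an arm $i$ and a stage $s$, let $M^{i,s}$ be the process of partial sums of $\hat Y_b(i)-Y_b(i)$ over the blocks in which $i$ is tested at stage $s$. It is a martingale. By Lemma 11(b), its conditional variances sum to at most
$$\sum_{j:i\in S_j}\frac{\Phi^2v_j\theta_j(i)}{104\cdot4^s}\le\frac{\Phi^2}{8\cdot4^s}.$$
Condition on the history when $i$ enters stage $s$. The maximal inequalities of Kolmogorov and Doob give
$$\mathbb P\big(\max|M^{i,s}|>2^{-s}\Phi\big)\le\tfrac18,\qquad\mathbb E\max|M^{i,s}|\le2^{-s}\Phi. \tag{11}$$

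Let $\sigma(i)$ be the number of consecutive initial stages that $i$ completes with $\max|M^{i,s}|>2^{-s}\Phi$. Then $\mathbb P(\sigma(i)\ge s)\le8^{-s}$, and so $\mathbb E\,4^{\sigma(i)}\le2$. If $i$ is not exceptional, its score at stage $s$ is at most $-M^{i,s}$. Its stage therefore never exceeds $\sigma(i)$.

**Step 3: the common costs.** The *cost* of a block is its number of probe rounds, plus the terms $16n_j^2W+O(n_j^{2/3})$ of Lemma 10. We show that the expected total cost is $O(\Phi)$.

- A tested arm has $4^s\le K^{10/3}$. By Step 2 and Lemma 11(a), the expected number of test probes in phase $j$ is at most
$$\frac{104\,T_j^2}{\Phi^2v_j}\Big(36C_j+2K^7\cdot K^{10/3}\cdot C_j^{1/4}\Big)=O\Big(\frac{R_j^3}{\Phi^2v_j}\Big).$$
Here we used $C_j\ge K^{14}$. The sum over $j$ is $O(\Phi)$.
- By (9), the expected number of reference probes in a block is at most $4K|Q_b|n_j^2/\varepsilon_j^2=O(R_j/K^2)$.
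- In expectation, at most $|Q_b|+8^{-s^*}C_j+2K^7=O(C_j/K^5)$ arms of $S_j$ have allowance $\varepsilon_j$. They contribute $O(R_j/K^3)$ to $n_j^2W$ in each block.
- The other arms contribute at most $n_j^2C_jK/\Phi^2\le4R_j^3/(K\Phi^2)$ in each block. By (1), the total is at most $4\Phi$.
- Finally, $n_j^{2/3}\le R_jC_j^{-1/3}\le R_j/K^2$.

**Step 4: the comparator.** Fix an arm $a$, and condition on all samples and probe assignments. This determines every stage and allowance, so each copy of Lemma 10 faces a fixed loss sequence. Apart from its cost, a block contributes the following to the regret against $a$.

- If $a\notin S_j$, it contributes at most $0$.
- If $a$ has stage $s^*$, it contributes at most $7\varepsilon_j$.
- If $a$ is promoted at the end of the block, it contributes at most $7\Phi/\sqrt K$. There are at most $s^*=O(\sqrt K)$ such blocks.
- Otherwise, apply Lemma 10 to the best arm of $Q_b$. The block contributes at most $7\varepsilon_j+Y_b^{\min}-Y_b(a)$.

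For blocks of the last kind, write
$$Y_b^{\min}-Y_b(a)=(Y_b^{\min}-\tau_b)+(\tau_b-\hat Y_b(a))+(\hat Y_b(a)-Y_b(a)).$$
At stage $s$, these blocks form an initial segment of the tests of $a$, and no promotion has occurred by its end. So the middle terms sum to at most $2^{-s}\Phi$. The last terms sum to at most $\max|M^{a,s}|$. We sum over $s$ and take expectations, using (9), (10) and (11). The total is $O(\Phi)$. ∎
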